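# An Order-Optimal Spectral Bound for the Resource Rate of Multipartite Quantum Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum resource rate of Wang and Wunder is the rate of classical common causes needed to reproduce the hardest local measurement statistics of a state. We study how it depends on the local spectra. For a decreasing spectrum $\lambda$, let $\Phi_m(\lambda)=\sum_k\log(1+k^m\lambda_k)$. The rate of every finite-dimensional $m$-partite state is at most a constant times the sum of $\Phi_m$ over any $m-1$ marginals. For every $\lambda$, some pure state with $m-1$ marginals of spectrum $\lambda$ attains this bound up to multiplicative and additive constants. All constants depend only on $m$. For two parties, $\Phi_2$ determines the rate of every pure state in the same sense. It also determines the expected two-way communication needed to simulate that state exactly. These results replace an entropy bound stated by Wang and Wunder, which fails already for a Bell pair.

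## I. Introduction

One way to quantify a correlation is to ask for the smallest classical cause that could have produced it. Wyner [1] answered this question for two random variables, and his common information was later extended to several terminals [2], [3]. Wang and Wunder [4] proposed a causal model in which every cause is shared by two parties, and called its least total rate the resource rate. Maximizing over local measurements turns this rate into a measure of multipartite quantum correlation.

The main problem is to read this measure from the state. Theorem 2 of [4] asserts that, for a pure state of $m$ parties, it is at most the sum of any $m-1$ local entropies. We show that this is false. Related comparisons between classical and quantum generation appear in [5], and an exponential gap for sampling was proved in [6]. They do not identify the property of a state that governs its classical cost.

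The same question arises when entanglement is simulated by communication. Two-qubit states have been studied in detail [7], [8]. In local dimension $d$, exact simulation can require $\Omega(d)$ bits [9], and $O(d\log d)$ expected bits suffice [10], even with one-way communication [11]. A lower bound of order $d\log d$ for quantum channels was derived from unproved hypotheses in [12]. For maximally entangled states with $d\ge4$, no bounded number of one-way bits suffices [13]. These results concern particular states or the hardest state of a given dimension. To our knowledge, no matching bounds were available for a general pure state.

In this paper, we show that the entropy should be replaced by

$$\Phi_m(\lambda):=\sum_{k\ge1}\log(1+k^m\lambda_k).\tag{1}$$

Summed over $m-1$ marginals, this function bounds the resource rate of every state, up to a factor depending only on $m$. When these marginals have a common spectrum, the bound is optimal for every such spectrum, up to multiplicative and additive constants. For bipartite pure states, it gives both the resource rate and the expected communication cost up to universal constants of these two kinds. The exponent in (1) is the number of parties, so the same small eigenvalues can be cheap for two parties and expensive for three.

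### A. Notations

Logarithms are to base 2, $\log^+=\max\{\log,0\}$, and $[n]=\{1,\dots,n\}$. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy. Hilbert spaces are finite-dimensional. A spectrum is a decreasing probability vector, and vectors are padded with zeros when needed. For complex vectors, $x\cdot y=\sum_kx_ky_k$. The norm of a vector or multilinear form is the Euclidean norm of its coefficients. The positive constants $c_m,C_m$ and those in $O_m(\cdot)$ depend only on $m$ and may change between lines.

## II. Preliminaries

Let $P$ be the law of $X_{1:m}$ on a product of compact metric spaces. A random variable $W$ *splits* $X_{1:m}$ if $X_1,\dots,X_m$ are independent given $W$. Wyner's common information is

$$J(P):=\inf\{I(W;X_{1:m}):W\text{ splits }X_{1:m}\}.$$

It does not increase when the parties apply functions to their own variables. The following special case shows the role of outcomes of probability zero.

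**Example 1.** Measure both qubits of a singlet with the same tetrahedral POVM. The outcome is uniform on the twelve pairs $(a,b)\in[4]^2$ with $a\ne b$. A product law supported on these pairs has at most four atoms. Hence $J\ge\log12-2=\log3$, although the entanglement entropy is 1.

We use two classical results.

- *Soft covering* [1], [14]. Let $(W,X)$ have finite alphabets and let $R>I(W;X)$. There are lists of $\lceil2^{nR}\rceil$ words such that a uniformly chosen word, sent through $P_{X|W}^{\otimes n}$, has an output law whose total variation distance from $P_X^{\otimes n}$ tends to zero.
- *Blaschke–Santaló inequality* [15]. For a symmetric convex body in $\mathbb R^{2n}$, the product of its volume and the volume of its polar is at most $(\pi^n/n!)^2$.

**Lemma 1.** If $P_n\to P$ weakly, then $J(P)\le\liminf_nJ(P_n)$.

*Proof.* Identify a splitting variable for $P_n$ with the random product law $\alpha_n=P_{X_{1:m}|W}$. Its mean is $P_n$ and its cost is $\mathbb ED(\alpha_n\|P_n)$. Choose nearly optimal $\alpha_n$ along a subsequence attaining the lower limit. Product laws form a compact metrizable set. By passing to a further subsequence and using Skorokhod's representation, we may assume $\alpha_n\to\alpha$ almost surely. Then $\alpha$ is a random product law with mean $P$. The joint lower semicontinuity of $D$ and Fatou's lemma finish the proof. ∎

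## III. A causal model and a communication model

We first recall the model of [4].

**Definition 1 (Resource rate).** A causal model of blocklength $n$ has a finite latent variable $\omega_{i,j}\in\Omega_{i,j}$ for each unordered pair of parties. Party $i$ computes $X_i^n$ from its latent variables and its local randomness. The local random variables are mutually independent and independent of the latent ones.

The parties must admit an order with the following property. Given the variables that a party shares with earlier parties, those it shares with later parties are independent of all latent variables of the earlier parties.

The rate is $\frac1n\sum_{i<j}\log|\Omega_{i,j}|$. For a law $P$ on finite alphabets, $R^*(P)$ is the infimum of the limiting rates of models whose output approaches $P^{\otimes n}$ in total variation.

In [4], the independence of the local variables is written pairwise. We read it as mutual, since otherwise the parity correlation, which has rate $m-1$ there, would be free. Random structural equations are also allowed in [4]. The total variation is averaged over them, so a good realization can be fixed.

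**Definition 2 (Quantum resource rate).** $R_Q^*(\rho)$ is the supremum of $R^*(P)$ over the outcome laws $P$ of finite local POVMs on $\rho$.

**Definition 3 (Communication cost).** Two parties know a bipartite state $\psi$, and each privately receives a finite POVM. They may use shared randomness, private randomness and two-way communication, and must produce outcomes with exactly the quantum law. $R_{\rm com}(\psi)$ is the infimum, over measurable protocols, of the expected number of bits on the worst pair of POVMs.

**Lemma 2.** For finite alphabets, $J(P)\le R^*(P)\le(m-1)J(P)$. Moreover, $R_Q^*(\rho)\ge J(P)$ whenever $P$ arises from local POVMs on $\rho$ with compact metric outcome spaces.

*Proof.* By Carathéodory's theorem, finite $W$ suffice for finite alphabets. Let every $\omega_{1,j}$ be the soft covering index, and let the other latent variables be constant. This proves the upper bound.

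Conversely, consider models of rates $R_n$, with latent tuple $\omega$ and output tuples $Z_1,\dots,Z_n$. Let $T$ be uniform on $[n]$. Then $W=(T,\omega,Z^{T-1})$ splits $Z_T$. By continuity of entropy,

$$R_n\ge\tfrac1nI(\omega;Z^n)=\tfrac1nH(Z^n)-H(Z_T|W)=I(W;Z_T)-o(1).$$

Now apply Lemma 1. For the last claim, quantize each outcome space more and more finely and apply Lemma 1 again. ∎

Example 1 thus gives $R_Q^*\ge\log3$ for a Bell pair. This contradicts the entropy bound in Theorem 2 of [4] and the CNOT bound in its Theorem 3, both of which equal 1 here.

## IV. Overview of main results

Let $\lambda^j$ be the spectrum of the $j$-th marginal of a state. Our first two theorems give the replacement for the entropy bound and show that it is optimal.

**Theorem 1.** For every $m\ge2$, every $m$-partite state $\rho$, pure or mixed, and every $i\in[m]$,

$$R_Q^*(\rho)\le C_m\sum_{j\ne i}\Phi_m(\lambda^j).$$

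**Theorem 2.** For every $m\ge2$ and every spectrum $\lambda$, there is an $m$-partite pure state $\psi$ with $\lambda^1=\dots=\lambda^{m-1}=\lambda$ and

$$1+R_Q^*(\psi)\ge c_m\Phi_m(\lambda).$$

Note that $\frac12\Phi_m(\lambda)\le\sum_kk^m\lambda_k\le2^{\Phi_m(\lambda)}$. So prescribing the spectrum $\lambda$ on $m-1$ marginals forces a bounded resource rate exactly when its $m$-th moment is bounded.

### A. Bipartite pure states

For two parties, the spectrum determines a pure state up to local isometries. Here we obtain a finer statement, whose error term is

$$\Psi_m(\lambda):=\sum_k\min\{1,k^m\lambda_k\}.$$

We will use the relations

$$1\le\sum_kk\lambda_k\le\Psi_m\le\Phi_m,\qquad k^m\lambda_k\ge1\ \Longrightarrow\ k\le2^{m+1}\Psi_m.\tag{2}$$

The first uses $k\lambda_k\le1$. For the second, each index in $[k/2,k]$ contributes at least $2^{-m}$ to $\Psi_m$.

**Theorem 3.** There is a universal constant $C$ with the following property. Let $\psi$ be a bipartite pure state with local spectrum $\lambda$, and let $R$ be either $R_Q^*(\psi)$ or $R_{\rm com}(\psi)$. Then

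$$C^{-1}\Phi_2(\lambda)\le1+R\le C\,\Phi_2(\lambda),\qquad|R-\Phi_2(\lambda)|\le C\,\Psi_2(\lambda).$$

The second estimate gives the leading constant whenever $\Psi_2=o(\Phi_2)$. For the flat spectrum of length $d$, it reads $R=d\log d+O(d)$.

### B. Resources that entropy does not measure

**Example 2.** Fix $a>1$ and let $\lambda_k\propto k^{-a}$ for $k\le d$. The entanglement entropy stays bounded as $d\to\infty$. With constants depending on $a$, both costs in Theorem 3 behave as follows.

| Exponent | $1<a<2$ | $2\le a<3$ | $a=3$ | $a>3$ |
|---|---|---|---|---|
| Cost | $(2-a)d\log d+O(d)$ | $\Theta(d^{3-a})$ | $\Theta(\log d)$ | $O(1)$ |

**Example 3.** Fix $m\ge3$. Let $\lambda$ have one entry $1-d^{1-m}$ and $d$ entries $d^{-m}$. Its entropy tends to zero, $\Phi_2(\lambda)=O(1)$, and $\Phi_m(\lambda)$ has order $d$. The state of Theorem 2 therefore has resource rate of order $d$. Yet the bipartite rate between any one of its first $m-1$ parties and the rest is bounded.

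Section V proves the upper bounds, and Section VI proves the lower bounds. The latter rely on exact simulation or vanishing block error. We make no claim about simulation with a fixed error per sample.

## V. Achievability

Take $i=m$ and put $h=m-1$. We call parties $1,\dots,h$ the users and party $m$ the server. The users describe their outcome vectors until the server can tell that the amplitude is nonzero. The remaining error is then removed with a bounded number of bits.

For $t\ge0$, define

$$N_t=2^t\Big\lceil2^{m+1}\max_{j\le h}\Psi_m(\lambda^j)\Big\rceil,\qquad w_{t,k}=N_t\max\{1,k/N_t\}^{1+1/(2h)}.$$

Comparison with an integral gives $\sum_k1/w_{t,k}\le1+2h$.

### A. Successive descriptions

**Lemma 3.** Let $\lambda$ be one of $\lambda^1,\dots,\lambda^h$. There is an encoding of unit vectors $u$ into messages $M_0,M_1,\dots$, depending only on $\lambda,m,N_0$, with the following properties.

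1. The messages $M_0,\dots,M_t$ determine an approximation $u-v^t$ with $|v_k^t|\le|u_k|$ for all $k$.
2. $M_0$ uses a prefix code. For $t\ge1$, $M_t$ has a fixed length $O_m(N_t)$.
3. Put $\varepsilon_t^2=\sum_kw_{t,k}^h|v_k^t|^2$. If $u$ is random with $\mathbb E|u_k|^2=\lambda_k$, then

$$\mathbb E|M_0|\le\Phi_m(\lambda)+O_m(N_0),\qquad\mathbb E\sum_{t\ge0}N_t\varepsilon_t^2=O_m(N_0).\tag{3}$$

*Proof.* Real and imaginary parts are always rounded toward zero, which ensures property 1.

In $M_0$, round the first $N_0$ coordinates to multiples of $N_0^{-m/2}$. An integer with second moment at most $\sigma^2$ can be sent in $\log(1+\sigma)+O(1)$ expected bits: send its sign and lowest $\lceil\log(1+\sigma)\rceil$ bits, and the rest in unary. Hence

$$\mathbb E|M_0|\le\sum_{k\le N_0}\log(1+N_0^m\lambda_k)+O(N_0).$$

Since $\sum_{k\le N_0}\log(N_0/k)=O(N_0)$, this gives the first bound in (3).

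For $t\ge1$, let $r$ consist of the first $N_t$ coordinates of $v^{t-1}$. Let $\sigma$ be the least number in $\{1,\frac12,\dots,2^{-N_t}\}$ that is at least $\|r\|$. Send $\sigma$, and send $r$ rounded to multiples of $2^{-m-1}\sigma/\sqrt{2N_t}$. The resulting point of $\mathbb Z^{2N_t}$ has norm at most $2^{m+1}\sqrt{2N_t}$, so $O_m(N_t)$ bits suffice.

Put $a_t=N_t^m\sum_{k\le N_t}|v_k^t|^2$. Then $a_0\le2N_0$. Since $\sigma^2\le4\|r\|^2+4^{-N_t}$,

$$a_t\le2^{-m}\Big(a_{t-1}+\sum_{N_{t-1}<k\le N_t}k^m|u_k|^2\Big)+N_t^m4^{-N_t}.$$

Also,

$$N_t\varepsilon_t^2=a_t+\sum_{k>N_t}(N_t/k)^{1/2}k^m|u_k|^2.$$

Summing the geometric series gives

$$\sum_tN_t\varepsilon_t^2\le C_m\Big(N_0+\sum_{k>N_0}k^m|u_k|^2\Big).$$

By (2), the last sum has mean at most $\Psi_m(\lambda)\le N_0$. ∎

### B. Bounded unbiased estimates

The next lemma is a form of Blei's multilinear Grothendieck inequality [16], and we include the usual truncation proof. Bilinear representations of this type were used to simulate quantum correlators in [17].

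**Lemma 4.** Suppose that $r$ users hold vectors $a^j\in\mathbb C^{d_j}$ of norm at most 1, and the server holds an $r$-linear form $b$. They share a countably valued random variable $\theta$, whose law depends only on the dimensions. After two bits from each user, the server can compute an estimate with mean $b(a^1,\dots,a^r)$ and modulus at most $K_r\|b\|$. The constant $K_r$ depends only on $r$.

*Proof.* By scaling, assume $\|b\|\le1$. For independent uniform $g_j\in\{\pm1\}^{d_j}$, put $F_j=a^j\cdot g_j$ and $F_0=b(g_1,\dots,g_r)$. Then

$$b(a^1,\dots,a^r)=\mathbb E\prod_{j=0}^rF_j.$$

Each $F_j$ has second moment at most 1 and fourth moment at most $3^r$. For $F_0$, the latter follows from the linear case by induction and Minkowski's inequality.

Let $\kappa=2(r+1)3^{r/2}$ and $F_j'=F_j\mathbf 1\{|F_j|\le\kappa\}$. Then $\|F_j-F_j'\|_2\le1/(2r+2)$. By telescoping, $\mathbb E\prod F_j-\mathbb E\prod F_j'$ is a sum of $r+1$ terms. Each is $1/(2r+2)$ times an instance of the original problem in the spaces $L^2(\{\pm1\}^{d_j})$. In that instance all norms are at most 1, and each party can compute its own input.

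Using shared randomness, the parties stop with probability $1/2$, draw $g_1,\dots,g_r$, and take $2\prod F_j'$. Otherwise they pass to a uniformly chosen one of the $r+1$ instances and repeat. Every instance has value at most 1 in modulus, so the result is unbiased.

Finally, each user privately rounds $F_j'/\kappa$ to a random element of $\{\pm1\pm\mathrm i\}$ with the same mean and sends it. We may take $K_r=2^{1+r/2}\kappa^{r+1}$. ∎

We will use these estimates as follows. Suppose the server knows $f_t\in\mathbb C$ and $e_t\ge0$. Let $\hat f,\hat f'$ be independent unbiased estimates of an amplitude $f$, both always within $e_t$ of $f_t$. Then $|f-f_t|\le e_t$. Put $F=\operatorname{Re}(\hat f\,\overline{\hat f'})$, so that $\mathbb EF=|f|^2$. We have

$$|f_t|>2e_t\ \Longrightarrow\ 0\le F\le9|f|^2,\qquad|f_t|\le2e_t\ \Longrightarrow\ |f|\le3e_t.\tag{4}$$

Indeed, in the first case both estimates have argument within $\pi/6$ of that of $f_t$, and modulus at most $\frac32|f_t|\le3|f|$.

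### C. Proof of Theorem 1

Give a purification of $\rho$ to the server, and refine all POVMs into rank-one effects. This cannot decrease $J$. Work in the eigenbases of the users' marginals, restricted to their supports.

Let $p_j$ be the law of the outcome $x_j$ of user $j$. Dividing the effect vectors by $\sqrt{p_j(x_j)}$, we can write the joint law as

$$P(x_{1:h},y)=|f|^2\prod_jp_j(x_j),\qquad f=T_y(\xi^1,\dots,\xi^h).$$

Here $\xi^j$ depends on $x_j$, and the multilinear form $T_y$ depends on the server's outcome $y$. Let $\mathbb E_0$ denote expectation under $\prod_jp_j$. The POVM normalizations give three facts.

- $\mathbb E_0\,\xi^j(\xi^j)^*$ is the identity.
- The numbers $u_k^j=\sqrt{\lambda_k^j}\,\xi_k^j$ form a unit vector, and $\mathbb E_0|u_k^j|^2=\lambda_k^j$.
- If $T_{y,\mathbf k}$ are the coefficients of $T_y$, then $\nu(\mathbf k)=\sum_y|T_{y,\mathbf k}|^2$ is a distribution with marginals $\lambda^1,\dots,\lambda^h$.

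*One stage.* Apply Lemma 3 to each $u^j$. Fix $t$, and write $v^j$ for the residual and $\varepsilon_{j,t}$ for its error. Define

$$\delta_k^j=\frac{v_k^j}{\sqrt{\lambda_k^j}},\qquad z_k^j=w_{t,k}\,\mathbb E_0|\delta_k^j|^2,\qquad a_k^j=\frac{\delta_k^j}{\sqrt{z_k^j}},$$

with $0/0=0$. Then $z_k^j\le w_{t,k}$ and $\mathbb E_0\|a^j\|^2\le1+2h$. The messages determine $\hat\xi^j=\xi^j-\delta^j$.

User $j$ appends the least $\sigma_j\in\{1,2,4,\dots,2^{N_t}\}$ with $\sigma_j\ge\|a^j\|$. If none exists, it declares an overflow and sets $\sigma_j=0$. An overflow has probability $O_m(4^{-N_t})$, and $\mathbb E_0\sigma_j^2=O_m(1)$.

For $S\subseteq[h]$, put $\sigma_S=\prod_{j\in S}\sigma_j$. Obtain the form $b_S(\zeta)$ from $T_y$ by inserting $\zeta^j$ in each slot $j\notin S$ and multiplying coordinate $k$ of each slot $j\in S$ by $\sqrt{z_k^j}$. With $f_t=T_y(\hat\xi^1,\dots,\hat\xi^h)$,

$$f=f_t+\sum_{S\ne\emptyset}b_S(\hat\xi)\big((a^j)_{j\in S}\big).$$

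Suppose there is no overflow. Applying Lemma 4 to each term gives an unbiased estimate of $f$ that uses $O_m(1)$ bits. Its distance from $f_t$ is at most

$$e_t:=K_h\sum_{S\ne\emptyset}\sigma_S\|b_S(\hat\xi)\|\le C_m\sum_{S\ne\emptyset}\sigma_S\|b_S(\xi)\|.$$

The inequality follows by expanding $\hat\xi^j=\xi^j-\delta^j$ and using Cauchy–Schwarz.

Call stage $t$ *safe* if there is no overflow and $|f_t|>2e_t$. This is determined by $y$ and the messages. Under $\mathbb E_0$, the factor $\sigma_S$ is independent of $b_S(\xi)$, and

$$\mathbb E_0\sum_y\|b_S(\xi)\|^2=\sum_{\mathbf k}\nu(\mathbf k)\prod_{j\in S}z_{k_j}^j\le\sum_{j\in S}\sum_k\lambda_k^j(z_k^j)^{|S|}\le\sum_j\mathbb E\varepsilon_{j,t}^2.$$

The last step uses $(z_k^j)^{|S|}\le z_k^jw_{t,k}^{h-1}$. At an unsafe stage without overflow, (4) gives $|f|^2\le9e_t^2$. Therefore

$$P(\text{stage }t\text{ is unsafe})\le C_m\Big(4^{-N_t}+\sum_j\mathbb E\varepsilon_{j,t}^2\Big).\tag{5}$$

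*The common cause.* Let $\tau$ be the first safe stage, and let $M$ contain all messages through stage $\tau$. By (3) and (5), $\sum_tN_tP(\tau\ge t)=O_m(N_0)$. Thus $\tau$ is almost surely finite. Adding a stop bit to each stage gives a prefix code, so

$$H(\tau,M)\le\sum_j\Phi_m(\lambda^j)+O_m(N_0).$$

Let $\theta$ be the shared randomness and $\beta_{1:h}$ the users' bits for two independent estimates at stage $\tau$. Given $(x_{1:h},y)$, draw them from their usual law multiplied by $F/|f|^2$. By (4), this is a probability law. Put $W=(\tau,M,\theta,\beta_{1:h})$. The joint probability of $(x_{1:h},y,W)$ is

$$\Pr(\theta)\cdot F\,\mathbf 1\{\tau\text{ is the first safe stage}\}\cdot\prod_jp_j(x_j)\,\mathbf 1\{x_j\text{ agrees with }M\}\Pr(\beta_j|x_j,\tau,\theta),$$

where $\Pr$ refers to the laws before reweighting. For fixed $W$, the middle factor depends only on $y$. Hence $W$ splits the outcomes.

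The reweighting factor is at most 9, so $I(\theta;x_{1:h},y\,|\,\tau,M)\le\log9$. The bits $\beta_{1:h}$ add $O_m(1)$. We conclude that

$$J(P)\le\sum_{j\le h}\Phi_m(\lambda^j)+C_m\max_{j\le h}\Psi_m(\lambda^j).$$

Lemma 2 and (2) prove Theorem 1. For $m=2$, they also give $R_Q^*\le\Phi_2+O(\Psi_2)$. ∎

### D. A protocol for two parties

We now prove $R_{\rm com}\le\Phi_2+O(\Psi_2)$. Both parties refine their POVMs as above. The user samples its outcome and obtains $u$. The server has vectors $y$ with $\sum_yyy^*$ equal to the identity. It must choose $y$ with probability $|f(y)|^2$, where $f(y)=y\cdot u$.

Since the server does not know the user's POVM, we change the weights. Put

$$f_t(y)=y\cdot(u-v^t),\qquad a_k=\sqrt{w_{t,k}}\,v_k^t,\qquad b_k=y_k/\sqrt{w_{t,k}}.$$

Then $f=f_t+a\cdot b$, $\|a\|=\varepsilon_t$, and $\sum_y\|b\|^2\le3$.

The user appends to $M_t$ the least $\sigma\in\{1,\frac12,\dots,2^{-N_t}\}$ with $\sigma\ge\varepsilon_t$, or declares an overflow if $\varepsilon_t>1$. Set $e_t(y)=K_1\sigma\|b\|$, or $e_t=\infty$ after an overflow. Put $\eta_t=\varepsilon_t^2+4^{-N_t}$. Without overflow, $\sum_ye_t(y)^2=O(\eta_t)$.

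The user sends messages up to the first stage $t_0$ without overflow. Let $q(y)=9(|f_{t_0}(y)|+e_{t_0}(y))^2$. Then $q\ge9|f|^2$, and $Z=\sum_yq(y)$ satisfies $9\le Z=O(1)$.

The server repeats the following round until it accepts. It draws $y$ from $q/Z$ and $G$ uniformly from $(0,q(y))$. Starting at $t=t_0$, it proceeds as follows.

1. If $|f_t(y)|>2e_t(y)$, it requests two fresh estimates from Lemma 4 and computes $F$. It accepts $y$ if $G<F$ and rejects otherwise.
2. Otherwise, if $G>81e_t(y)^2$, it rejects.
3. Otherwise, it requests the next message and moves to stage $t+1$.

Every round ends almost surely because $e_t\to0$. By (4), a rejection in step 2 implies $G>9|f|^2$, so any later use of step 1 would also reject. If $f(y)=0$, step 1 never applies. Thus a round accepts $y$ with probability exactly $|f(y)|^2/Z$. The output law is exact, and the expected number of rounds is $Z$.

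A round passes stage $t$ with probability at most $\min\{1,81\sum_ye_t(y)^2/Z\}=O(\eta_t)$. The stages before $t_0$ have $\eta_t>1$. By (3), the expected communication is at most

$$\mathbb E|M_0|+O\Big(N_0+\mathbb E\sum_tN_{t+1}\eta_t\Big)\le\Phi_2+O(\Psi_2).\qquad∎$$

## VI. Converse

### A. Test measurements

Let $\mathbb D=\{z\in\mathbb C:|z|\le\sqrt2\}$, which has area $2\pi$. Let $\mu$ denote the uniform probability measure on any power of $\mathbb D$. Then $xx^*\mu(dx)$ is a POVM.

For a distribution $\nu$ on $[d]^h$, define

$$|\psi_\nu\rangle=\sum_{\mathbf k}\sqrt{\nu(\mathbf k)}\,|k_1\rangle\cdots|k_h\rangle\otimes|k_1\cdots k_h\rangle,$$

where the server holds the last $h$ registers. The spectrum of user $j$ is given by the $j$-th marginal of $\nu$. Measure every register with the POVM above. After conjugating the outcome labels, their law is

$$Q_\nu=|f|^2\mu,\qquad f=\sum_{\mathbf k}\sqrt{\nu(\mathbf k)}\prod_{j=1}^hX_{k_j}^jY_{k_j}^j.$$

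User $j$ obtains $Y^j$, and the server obtains $X=(X^1,\dots,X^h)$.

Under $\mu$, the products $X_k^jY_k^j$ are independent and rotation invariant, with second moment 1 and fourth moment $16/9<2$. Consider $G=\sum_{\mathbf k}c_{\mathbf k}\prod_{j\in S}X_{k_j}^jY_{k_j}^j$, where $S\subseteq[h]$ and $\mathbf k\in[d]^S$. Expanding the linear case and using Minkowski's inequality inductively gives $\mathbb E_\mu|G|^4\le2^h\|c\|^4$. By Cauchy–Schwarz and Jensen,

$$\mathbb E_{Q_\nu}|G|^2\le2^h\|c\|^2,\qquad D(Q_\nu\|\mu)=\mathbb E_{Q_\nu}\log|f|^2\le h.\tag{6}$$

**Lemma 5.** Suppose $\nu\ge\sum_{l\ge1}p_l\nu^l$, where the $\nu^l$ are distributions and $p_l\ge0$.

(a) $R_Q^*(\psi_\nu)\ge\sum_lp_lJ(Q_{\nu^l})$.

(b) Suppose $h=1$ and $\nu^l$ is supported on $[2^{r_l}]$. Let $L$ equal $l$ with probability $p_l$, and 0 with the remaining probability. Then

$$R_{\rm com}(\psi_\nu)\ge\sum_lp_l\big(J(Q_{\nu^l})-2r_l-2\big)-H(L).$$

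*Proof.* (a) The server first applies the diagonal Kraus operators $\sqrt{p_l\nu^l/\nu}$, completed by one further outcome. Call the outcome $L$. Given $L=l\ge1$, the test measurement has law $Q_{\nu^l}$. A splitting variable $W$ still splits the parties after conditioning on $L$, and $I(W;L,X,Y)\ge I(W;X,Y|L)$. Apply Lemma 2.

(b) Pad the dimension to a power of two with $d\ge2^{r_l}$ for all $l$. Let $g=(z,\sigma)\in\{0,1\}^{\log d}\times\{0,1\}$ act on $x\in\mathbb D^d$ as follows. Multiply $x_k$ by $(-1)^{z\cdot\mathrm{bin}(k-1)}$, where $\mathrm{bin}$ is the binary expansion. If $\sigma=1$, also replace its squared modulus by $2-|x_k|^2$. Each $g$ preserves $\mu$, and the $2d$ matrices $(gx)(gx)^*/(2d)$ form a POVM.

Give the parties independent settings $x,y\sim\mu$ and these POVMs, preceded on the server's side by the filter in (a). Let $g,g'$ be the outcomes. Given $L=l$, the first $2^{r_l}$ coordinates of $gx$ and $g'y$ have law $Q_{\nu^l}$. The omitted coordinates are independent noise and do not affect $J$. The retained ones are determined by $x,y$ and $2r_l+2$ output bits.

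Let $W$ consist of the shared randomness and transcript of a protocol. It splits the parties' settings and outputs, and $I(W;x,y)$ is at most the expected transcript length. Finally,

$$\sum_lp_lJ(Q_{\nu^l})\le I(W;x,y)+H(L)+\sum_lp_l(2r_l+2).\qquad∎$$

### B. The cost of avoiding a zero

De Gois, Santos and Vieira [13] showed that smoothing forces a classical response to have zero slope where the Born probability vanishes. The next lemma uses this obstruction quantitatively, with almost $n$ derivatives. Its Fourier estimate is of the kind used for projections of measures [18].

**Lemma 6.** Let $n\ge4$ and $s_1,\dots,s_n\in\mathbb C\setminus\{0\}$. Let $X,Y\in\mathbb D^n$ and $V\in\mathbb C$ be bounded random variables. Assume that $(X,V)$ has a density and is independent of $Y$, and that $\Delta=D(P_X\|\mu)+D(P_Y\|\mu)<\infty$. Suppose $f=V+\sum_ks_kX_kY_k$ satisfies

$$\liminf_{\eta\downarrow0}\eta^{-2}\Pr(|f|\le\eta)=0.\tag{7}$$

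Then, with a universal implied constant,

$$\Delta+7\log(\Delta+5)\ge\sum_k\log(n^2|s_k|^2)-n\,\mathbb E\log|f|^2-O(n).\tag{8}$$

*Proof.* Let $\alpha,\beta$ be the densities of $X,Y$ with respect to $\mu$. Put

$$a(x)=\lceil\log^+\alpha(x)\rceil,\qquad\ell=a(X)+\lceil\log^+\beta(Y)\rceil.$$

Since $t\log(1/t)\le1$ on $[0,1]$, we have $\mathbb E\ell\le\Delta+4$.

*Smoothness.* Fix an integer $K\ge0$, and put $\beta_j=\beta\mathbf 1\{\beta\le2^j\}$. If $a(x)\le K$, let $g_x$ be the image of $\beta_{K-a(x)}\mu$ under $y\mapsto\sum_ks_kx_ky_k$. Otherwise let $g_x=0$. Thus $g_x$ is the law of $f-V$ given $X=x$, restricted to the event $\ell\le K$.

Use the Fourier kernel $e^{-\mathrm i\operatorname{Re}(w\cdot y)}$. Then $\hat g_x(\zeta)$ is the transform of $\beta_{K-a(x)}\mu$ at $(\zeta s_kx_k)_k$. Plancherel's theorem gives

$$\int_{\mathbb C^n}|\widehat{\beta_j\mu}|^2=(2\pi)^n\int\beta_j^2\,d\mu\le(2\pi)^n2^j.$$

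On $\{a(x)=i\}$, the Lebesgue density of $X$ is at most $2^i(2\pi)^{-n}$. Changing variables and summing over $i=0,\dots,K$ yields

$$\mathbb E|\hat g_X(\zeta)|^2\le\Big(\frac{\Lambda_K}{|\zeta|}\Big)^{2n},\qquad\Lambda_K^{2n}:=\frac{(K+1)2^K}{\prod_k|s_k|^2}.$$

Define $M(x)=(2\pi)^{-2}\int_{\mathbb C}|\zeta|^{n-3}|\hat g_x(\zeta)|\,d\zeta$. Using $|\hat g_x|\le1$ for $|\zeta|\le\Lambda_K$, we get

$$\mathbb EM(X)\le\frac{\Lambda_K^{n-1}}{2\pi}\Big(\frac1{n-1}+1\Big)\le\frac{\Lambda_K^{n-1}}\pi.$$

By Fourier inversion, $g_X$ almost surely has a $C^{n-3}$ density. Its directional derivatives of order $n-3$ are bounded by $M(X)$.

*Flatness.* By independence, for every $\eta>0$,

$$\Pr(\ell\le K,\ |f|\le\eta)=\mathbb E\int_{|z|\le\eta}g_X(z-V)\,dz.\tag{9}$$

Fatou's lemma and (7) give $g_X(-V)=0$ almost surely. Since $V$ has a density given $X$, the point $-V$ is almost surely a Lebesgue density point of the zero set of $g_X$.

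The Taylor polynomial of $g_X$ vanishes at such a point. Otherwise, its lowest nonzero homogeneous part would make $g_X$ nonzero on an open cone near that point. Hence $g_X(z-V)\le M(X)|z|^{n-3}/(n-3)!$, and (9) gives

$$\Pr(\ell\le K,\ |f|\le\eta)\le\frac{(\Lambda_K\eta)^{n-1}}{(n-3)!}\qquad\text{for all }\eta>0.$$

*Averaging.* Put $T=(\ell+1)^2(\Lambda_\ell|f|)^{n-1}/(n-3)!$. Summing over the values of $\ell$ gives $\Pr(T\le t)\le\sum_Kt/(K+1)^2\le2t$. Therefore $\mathbb E\log T\ge-3$.

Multiply this inequality by $2n/(n-1)\le3$ and use $\log(n-3)!\ge(n-1)\log n-O(n)$. The result is

$$\mathbb E\ell+7\,\mathbb E\log(\ell+1)\ge\sum_k\log(n^2|s_k|^2)-n\,\mathbb E\log|f|^2-O(n).$$

Jensen's inequality proves (8). ∎

### C. Amplification by the other users

Condition (7) will hold for almost every outcome of the other users, however unlikely. We may therefore favor outcomes that make the coefficients $s_k$ large. This is the source of the exponent $m$.

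**Lemma 7.** Let $\alpha,\beta$ be laws on $\mathbb D^n$ with $\Delta=D(\alpha\|\mu)+D(\beta\|\mu)<\infty$. They have a coupling, absolutely continuous with respect to $\alpha\otimes\beta$, such that

$$n\,\mathbb E\log\frac n{|X\cdot Y|}\le2\Delta+O(n).$$

The coupling depends measurably on $(\alpha,\beta)$.

*Proof.* We match mass in phases $r=1,2,\dots$. Put $t_r=n2^{-r-1}$. In phase $r$, enumerate the pairs of rational open boxes on whose product $|x\cdot y|>t_r$. For each pair in turn, match the remaining masses in the two boxes by a multiple of their product, until one is exhausted. This construction is measurable and absolutely continuous.

Let $\epsilon_r$ be the mass left on each side after phase $r$. The supports $A,B$ of the remaining measures satisfy $|x\cdot y|\le t_r$ on $A\times B$. If $\epsilon_r>0$, apply the Blaschke–Santaló inequality to the symmetric convex hull of $A$. It gives

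$$\mu(A)\mu(B)\le\Big(\frac{t_r^n}{2^nn!}\Big)^2\le4^{-rn}.$$

So one support has measure at most $2^{-rn}$. Writing $\alpha,\beta$ also for the densities,

$$\epsilon_r\le\Pr(\log\alpha(X)>rn/2)+\Pr(\log\beta(Y)>rn/2)+2^{-rn/2}.$$

Thus $\sum_r\epsilon_r\le2(\Delta+2)/n+3$, and all mass is eventually matched. A pair matched in phase $r$ has $\log(n/|x\cdot y|)\le r+1$. The mean is therefore at most $2+\sum_r\epsilon_r$. ∎

Define the blocks $B_0=\{1\}$ and $B_l=\{2^{l-1}+1,\dots,2^l\}$ for $l\ge1$. Put $n_l=|B_l|$, and let $\mathsf U_l$ be uniform on the cube $B_l^h$.

**Lemma 8.** (a) Let $h=1$, and let $\mathcal I$ be a proper subset of the support of $\nu$, of size $n\ge4$. Then

$$J(Q_\nu)\ge\sum_{k\in\mathcal I}\log(n^2\nu(k))-O(n).$$

(b) Let $h\ge1$, let $\nu$ be supported on $\bigcup_lB_l^h$, and let $\mathcal L$ be a finite set of positive integers. Suppose that for $l\in\mathcal L$, the restriction of $\nu$ to $B_l^h$ is $\chi_ln_l^{-h}\mathsf U_l$ with $0<\chi_l\le\sqrt{n_l}$. Suppose also that $\nu$ has positive mass outside these cubes. With $n=\sum_{l\in\mathcal L}n_l$,

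$$\sum_{l\in\mathcal L}n_l\log\chi_l\le C_m\big(J(Q_\nu)+n\big).$$

*Proof.* In (b), put $\mathcal I=\bigcup_{l\in\mathcal L}B_l$. The claim is trivial for $n<4$, so assume $n\ge4$. Let $W$ split $Q_\nu$ with finite information. By (6),

$$\Delta:=\mathbb ED(P_{XY|W}\|\mu)\le I(W;X,Y)+h.$$

In particular, the conditional laws given $W$ have densities. Define

$$W_1=\big(W,(Y^j_{\mathcal I^c})_{j\le h}\big),\qquad W_2=\big(W_1,(X^j,Y^j_{\mathcal I})_{j\ge2}\big).$$

Write $f=\sum_ks_kX_k^1Y_k^1$, where each $s_k$ is a function of $W_2$. If $k$ is in the support of the first marginal of $\nu$, then $s_k$ is a nonzero polynomial and is almost surely nonzero. Let $V$ be the part of the sum with $k\notin\mathcal I$.

Given $W_2$, the variable $V$ is a nonzero linear form in $X^1_{\mathcal I^c}$. Hence $(X^1_{\mathcal I},V)$ has a density and is independent of $Y^1_{\mathcal I}$. Moreover,

$$Q_\nu(|f|\le\eta)\le\eta^2\mu(|f|\le\eta)=o(\eta^2).$$

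By Fatou's lemma, (7) holds conditionally on almost every value of $W_2$.

Put $\Delta'=D(P_{X^1_{\mathcal I}Y^1_{\mathcal I}|W_2}\|\mu)$. The chain rule gives $\mathbb E\Delta'\le\Delta$. Since $W$ splits the parties, $\Delta'$ does not depend on $Y^j_{\mathcal I}$ for $j\ge2$. Lemma 6 gives, almost surely,

$$\Delta'+7\log(\Delta'+5)\ge\sum_{k\in\mathcal I}\log(n^2|s_k|^2)-n\,\mathbb E[\log|f|^2\mid W_2]-O(n).\tag{10}$$

(a) Here $|s_k|^2=\nu(k)$. Average (10) and use (6). The sum on the right is at most $2n\log n$. So either $\Delta$ exceeds that sum, or $7\log(\Delta+5)=O(n)$. The claim follows in both cases.

(b) Put $U_{l,j}=n_l^{-1/2}X^j_{B_l}\cdot Y^j_{B_l}$. Then

$$f=V+\sum_{l\in\mathcal L}\sqrt{\chi_ln_l^{-h}}\prod_{j=1}^hU_{l,j},\tag{11}$$

and $V$ is a function of $(W_1,X)$. For $k\in B_l$ with $l\in\mathcal L$,

$$n^2|s_k|^2\ge\chi_l\prod_{j\ge2}\frac{|U_{l,j}|^2}{n_l}.\tag{12}$$

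We now change the measure. Given $W_1$, couple the laws of $X^j_{\mathcal I}$ and $Y^j_{\mathcal I}$ for each $j\ge2$. Do this block by block, as in Knothe's construction [19], applying Lemma 7 to the two conditional laws given the preceding blocks. Keep $(W_1,X,Y^1)$, and redraw each $Y^j_{\mathcal I}$ from this coupling given $(W_1,X^j_{\mathcal I})$. Write $\tilde{\mathbb E}$ for the new expectation.

The new law has a density with respect to the old one, and that density is a function of $W_2$. Hence (10) and the conditional laws given $W_2$ are preserved. The law of $(W_1,X,Y^1)$ is also preserved, so $\tilde{\mathbb E}\Delta'\le\Delta$.

Each coupling preserves both marginals. Lemma 7 and the chain rule therefore give

$$\sum_{l\in\mathcal L}n_l\,\tilde{\mathbb E}\log\frac{n_l}{|U_{l,j}|^2}\le4\Delta+O(n)\qquad(j\ge2).\tag{13}$$

The variables $V$ and $U_{l,1}$ keep their laws, so their mean moduli are $O_m(1)$ by (6). Using $|U_{l,j}|\le2\sqrt{n_l}$ for $j\ge2$ in (11),

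$$\tilde{\mathbb E}|f|\le C_m\Big(1+\sum_{l\in\mathcal L}\sqrt{\chi_l/n_l}\Big)\le C_m\Big(1+\sum_ln_l^{-1/4}\Big)=O_m(1).$$

Now average (10) under the new law, and use (12), (13) and Jensen's inequality. This gives $\sum_ln_l\log\chi_l\le C_m(\Delta+n)$, as required. ∎

### D. Proof of Theorem 2

Define

$$\nu=\sum_{l\ge0}\Big(n_l\lambda_{2^l}\,\mathsf U_l+\sum_{k\in B_l}(\lambda_k-\lambda_{2^l})\,\delta_{(k,\dots,k)}\Big),$$

where $\delta$ denotes a point mass. All marginals of $\nu$ equal $\lambda$, and we take $\psi=\psi_\nu$. Monotonicity of $\lambda$ gives

$$\nu(B_l^h)\le2\nu(B_{l-1}^h)\qquad(l\ge1).\tag{14}$$

For $l\ge1$, put $\gamma_l=n_l^m\lambda_{2^l}$ and $b_l=\min\{1,\gamma_l\}$. Then $\gamma_l\le n_l^h$ and $\nu\ge\sum_l\gamma_ln_l^{-h}\mathsf U_l$. Define

$$S_1=\sum_{l\ge1}n_lb_l,\qquad S_2=\sum_{l\ge1}n_l\log^+\gamma_l.$$

We have $k^m\lambda_k\ge\gamma_l$ on $B_l$, and $k^m\lambda_k\le4^m\gamma_l$ for $2^l\le k<2^{l+1}$. Consequently,

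$$S_1\le\Psi_m\le C_m(1+S_1),\qquad\Phi_m\le C_m(1+S_1+S_2).\tag{15}$$

We bound $S_1$ and $S_2$ with two different filters.

*Step 1: one block at a time.* By Lemma 8(b), there is a constant $\Gamma=\Gamma_m\ge2$ such that a single block with $\chi_l=\Gamma\le\sqrt{n_l}$ forces $J\ge n_l$. Choose $l_0$, depending only on $m$, with $n_{l_0}\ge\Gamma^2$. Let $l_1\ge l_0$ be least such that $\sum_{l\ge l_1}b_l\le2$.

If $l_1>l_0$, this sum exceeds 1, and so

$$\sum_{1\le l<l_1}n_lb_l\le n_{l_1}\le\sum_{l\ge l_1}n_lb_l.$$

Whether or not $l_1>l_0$, it follows that $\sum_{l\ge l_1}n_lb_l\ge(S_1-n_{l_0})/2$.

Put $r=\lceil\log(2\Psi_m)\rceil$. By (2) and Markov's inequality, $\lambda$ gives mass at least $1/2$ to $[2^r]$. Let $G_l$ be the union of the cubes $B_{l'}^h$ with $l'\le r$ and $l'\ne l$. By (14), $\nu(G_l)\ge1/6$. For $l\ge l_1$ with $b_l>0$, define

$$p_l=\frac{b_l}{24\Gamma},\qquad\nu^l=\Gamma n_l^{-h}\,\mathsf U_l+(1-\Gamma n_l^{-h})\,\nu(\cdot\mid G_l).$$

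In $\sum_lp_l\nu^l$, the uniform parts sum to at most $\nu/2$. The other parts sum to at most $6\nu\sum_lp_l\le\nu/2$. Lemma 5(a) therefore gives

$$R_Q^*(\psi)\ge\sum_lp_ln_l\ge c_mS_1-C_m.\tag{16}$$

*Step 2: many blocks together.* Among the $l\ge1$ with $\gamma_l\ge1$, let $\mathcal L$ contain those of one parity, chosen to carry at least half of $S_2$. Then $\sum_{l\in\mathcal L}n_l\le S_1$.

For $l\in\mathcal L$, replace $\nu$ on $B_l^h$ by the smaller measure $\frac13\gamma_l^{1/(2h)}n_l^{-h}\mathsf U_l$. By (14), the unchanged cubes have mass at least $1/3$. The result is thus $p\nu'$ for a distribution $\nu'$ and some $p\ge1/3$. The parameters of $\nu'$ satisfy

$$\tfrac13\gamma_l^{1/(2h)}\le\chi_l\le\gamma_l^{1/(2h)}\le\sqrt{n_l}.$$

Lemmas 5(a) and 8(b) give $R_Q^*(\psi)\ge c_mS_2-C_mS_1$. Together with (15) and (16), this proves Theorem 2. ∎

### E. Proof of Theorem 3

The upper bounds were proved in Section V. For $m=2$, the distribution $\nu$ above equals $\lambda$, so $\psi_\nu$ is the given state up to local isometries. Write $\Phi,\Psi$ for $\Phi_2,\Psi_2$.

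Apply Lemma 5(b) to the filter of Step 1, with $r_l=\max\{r,l\}$. Since $\mathbb E2^L\le1+2\Psi$, we have $\mathbb EL\le\log(1+2\Psi)$. Unary coding gives $H(L)\le\mathbb EL+1$. The terms subtracted in Lemma 5(b) therefore total $O(\log(2+\Psi))$. With (15) and (16), both costs satisfy

$$\Psi=O(1+R).\tag{17}$$

It remains to prove $R\ge\Phi-O(\Psi)$. Let $n$ be the largest index with $n^2\lambda_n\ge1$. If none exists or $n\le4$, then $\Phi=O(\Psi)$ and there is nothing to prove. Otherwise $n\le8\Psi$ by (2), and we put

$$\Pi=\sum_{k<n}\log\big((n-1)^2\lambda_k\big).$$

For $k<n$, we have $1+k^2\lambda_k\le8(n-1)^2\lambda_k$. The terms of $\Phi$ with $k\ge n$ sum to $O(\Psi)$. Hence $\Phi-O(\Psi)\le\Pi\le2n\log n$.

Let $r_1=2n+\lceil\log\Psi\rceil$, and let $\nu^1$ be $\lambda$ conditioned on $[2^{r_1}]$. By (2), this set has mass $p_1\ge1-4^{-n}$. Lemma 8(a), with $\mathcal I=[n-1]$, gives $J(Q_{\nu^1})\ge\Pi-O(n)$. Both parts of Lemma 5 now yield

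$$R\ge p_1J(Q_{\nu^1})-2r_1-3\ge\Phi-O(\Psi).$$

With (17), this also gives $\Phi=O(1+R)$. ∎
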